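# When Trust Bias Need Not Be Known: Determinant Corrections for Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Under position bias and trust bias, the probability of a click is an affine function of relevance, with two parameters per rank. Inverse Propensity Scoring (IPS) cannot in general undo this transformation. The affine estimator can, but its guarantee requires the true values of all bias parameters. We remove this requirement wherever it can be removed. For lists of length $K$, we introduce a determinant estimator that uses no bias parameters and needs only $2K-1$ interactions. In expectation it never reverses the order of two rankers, and it reproduces their order exactly whenever the logging policy and the relevances satisfy a rigidity condition. Where this condition fails, no parameter-free estimator of any form is unbiased, even locally and with a log of any size. The number $2K-1$ is optimal. Finally, we characterize the logging policies that allow unbiasedness for all relevances: whenever the items are split into three non-empty classes, some rank must display items of every class. Such policies allow ranker selection with regret $O(N^{-1/2})$ from $N$ interactions, and all others force constant worst-case regret.

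## 1 Introduction

Counterfactual Learning to Rank (CLTR) evaluates and optimizes rankers using logged clicks. Its central difficulty is that a click depends on where an item was shown as well as on its relevance. Low ranks are examined less often, an effect that IPS corrects [9, 19]. High ranks also attract clicks on non-relevant items, which is known as *trust bias* [1, 8].

Vardasbi, Oosterhuis and de Rijke [18] observed that the two effects together turn a relevance $\gamma$ into a click probability $\alpha_k\gamma+\beta_k$ at rank $k$. They proved that IPS cannot correct for this, and that an *affine estimator* can. That estimator takes the true $\alpha_k$ and $\beta_k$ as input, as do the guarantees for its successors [11, 12]. In practice these values are fitted to clicks, and the proof of unbiasedness no longer applies.

We ask what is possible when the bias parameters are unknown. We keep the criterion of [18], under which an estimator is unbiased if its expectation orders all rankers as the true metric does. We allow any logging policy, and any function of the log as an estimator. Our contributions are:

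1. An estimator that uses no bias parameters and is exactly unbiased at every *rigid* instance from $2K-1$ interactions (Theorem 4, the main result). No smaller number suffices in general (Theorem 5).
2. An impossibility theorem for all parameter-free estimators around every instance that is not rigid (Theorem 3). Thus, if any such estimator is unbiased on an open set of instances, ours is too.
3. A combinatorial characterization of the logging policies that work for every instance (Theorem 6), with a corresponding dichotomy for regret (Theorem 7).

We also extend the IPS theorem of [18] to a necessary and sufficient condition for arbitrary logging policies (Proposition 1). Table 1 lists our notation.

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $D_q$, $V$ | the items of query $q$; the items of all queries |
| $K$, $N$ | length of a displayed list; number of interactions |
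| $\gamma_d$ | relevance probability of item $d$ |
| $w_d(f)$ | metric weight that ranker $f$ gives to $d$ |
| $\pi_{dk}$ | probability that $d$ is shown at rank $k$, given its query |
| $S_k$ | the items with $\pi_{dk}>0$ |
| $p_{dk}$ | click probability $\alpha_k\gamma_d+\beta_k$ |

## 2 Background and Related Work

This section fixes the ranking objective and reviews the closest earlier results.

### 2.1 Learning to rank

There are finitely many queries $q$, each with probability $P(q)>0$ and a finite set $D_q$ of at least three items. An item is a query–document pair, so the sets $D_q$ are disjoint. We write $V$ for their union and $q(d)$ for the query of $d$.

A metric assigns weight $\lambda_j$ to rank $j$. We assume that $\lambda_1,\dots,\lambda_{|D_q|}$ are not all equal, for every $q$. A ranker $f$ gives each query a distribution over orderings of $D_q$, and its value is

$$\Delta(f)=\sum_{d\in V}w_d(f)\,\gamma_d,\qquad w_d(f)=P(q(d))\,\lambda(d\mid f),$$

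where $\lambda(d\mid f)$ is the expected weight of the rank of $d$ under $f$. The sum of $w_d(f)$ over any one query does not depend on $f$. Hence neither does $\Lambda=\sum_d w_d(f)$.

Let $\mathcal C\subseteq\mathbb R^V$ be the space of vectors that are constant on each query. We will use the following fact:

$$\text{every }\ell\perp\mathcal C\text{ has a positive multiple of the form }w(f)-w(f').\tag{1}$$

Indeed, these differences form a convex symmetric subset of $\mathcal C^\perp$. Swapping two items at ranks of different weight shows that the subset spans $\mathcal C^\perp$. It therefore contains a neighborhood of zero in $\mathcal C^\perp$.

### 2.2 Counterfactual learning to rank with trust bias

The click model we use is due to Agarwal et al. [1]. The affine estimator [18] replaces a click indicator $c$ at rank $k$ by $(c-\beta_k)/\alpha_k$. It has been extended to stochastic and changing logging policies [12] and made doubly robust [11], in both cases assuming correct bias parameters. The trust-aware interleaving method of Simionato et al. [15] also takes the trust function as input. Mixture-based correction [17] relies instead on a model for the distribution of click rates.

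Oosterhuis [10] showed that averages of individually transformed clicks can only correct affine click behavior. That paper explicitly leaves aside the question of when $\alpha$ and $\beta$ can be determined. Randomization was suggested as a way to estimate them in [18].

### 2.3 Identifiability and calibration

Without the offsets $\beta_k$, Chen et al. [3] proved that relevance is identifiable up to scale exactly when a graph of bias factors is connected. Hager et al. [5] study the corresponding question for two-tower models.

Recovering scores from several unknown affine views is a known problem in other fields. It appears in scene analysis [20], in the theory of affine rigidity [4], and in the comparison of measurement scales [14], and it has a matrix rank criterion. For peer review with noiseless scores and distinct qualities, Tan et al. [16] characterize the reviewer graphs that guarantee recovery by least squares.

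Our rigidity condition is a variant of one-dimensional affine rigidity, adjusted to handle ties, and our estimator starts from least-squares calibration. The recovery guarantees just cited assume exact observations, whereas we need exact expectations from finitely many clicks. For this we use the classical connection between polynomial degree and unbiased estimation [7].

## 3 Trust Bias with Unknown Parameters

A known logging policy displays, for each query, a random list of $K$ distinct items. We assume that every item is displayed with positive probability. Thus the sets $S_k=\{d:\pi_{dk}>0\}$ cover $V$, and each $S_k$ meets each $D_q$.

An *instance* is a triple $\omega=(\alpha,\beta,\gamma)$ with $\alpha_k>0$, $\beta_k\ge0$, $\alpha_k+\beta_k\le1$ and $\gamma\in[0,1]^V$. Let $\Omega$ be the set of instances. Given the displayed list, item $d$ at rank $k$ is clicked with probability

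$$p_{dk}=\alpha_k\gamma_d+\beta_k.$$

The log consists of $N$ independent interactions, each with a query, a list and its clicks. We take the clicks within a list to be independent. Our positive results do not use this and hold under any dependence within a list.

**Definition 3.1.** An *estimator* $\hat\Delta(f)$ is any real function of the log and the ranker. It is *parameter-free* if it does not depend on $\omega$; it may use $P$, $\lambda$ and the logging policy. It is *unbiased at $\omega$* if, for all rankers $f,f'$,

$$\Delta(f)>\Delta(f')\iff \mathbb E_\omega[\hat\Delta(f)]>\mathbb E_\omega[\hat\Delta(f')].$$

This is the criterion of [18], imposed here on stochastic rankers as well. The following geometric condition decides when it can be met.

**Definition 3.2.** A vector $z\in\mathbb R^V$ is *admissible* for $\gamma$ if, for each $k$, the points $(\gamma_d,z_d)$ with $d\in S_k$ lie on a line. Vertical lines are allowed. We call $\gamma$ *rigid* if, for every admissible $z$, all the points $(\gamma_d,z_d)$, $d\in V$, lie on one line. Otherwise $\gamma$ is *flexible*. An instance is rigid or flexible according to its $\gamma$.

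A constant $\gamma$ is rigid. A non-constant $\gamma$ is rigid exactly when every admissible $z$ lies in $\operatorname{span}(\mathbf 1,\gamma)$.

**Overlap test.** Join ranks $k$ and $l$ if $S_k\cap S_l$ contains two items of different relevance. If the resulting graph is connected, then $\gamma$ is rigid, because the lines of joined ranks share two distinct points.

For example, consider *adjacent swapping*, in the spirit of [13]. Here $|D_q|=K$, and the policy shows a production ranking either unchanged or with one adjacent pair exchanged, each option having positive probability. The test succeeds if, for each $k<K$, the items with production rank $k$ or $k+1$, pooled over all queries, are not all equally relevant.

## 4 Existing Methods and the Limits of Any Correction

We first determine when IPS works if it is given the bias parameters. We then prove an impossibility theorem for all estimators that are not given them.

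### 4.1 IPS under an arbitrary logging policy

A generic IPS estimator gives a click on $d$ at rank $k$ the weight $\lambda(d\mid f)/\rho_{dk}$, with $\rho_{dk}>0$, and averages over interactions. Put $\tau_k=\beta_k/\alpha_k$. Let $I_d$ be the set of averages, with strictly positive weights, of the $\tau_k$ for which $d\in S_k$. It is a point or an open interval.

**Proposition 1.** *Fix $\alpha$ and $\beta$. Propensities that make IPS unbiased for every $\gamma$ exist if and only if $\bigcap_{d\in D_q}I_d\ne\emptyset$ for every query $q$.*

*Proof.* The expected estimate is $\sum_d w_d(f)(\sigma_d\gamma_d+\nu_d)$, where

$$\sigma_d=\sum_k\frac{\pi_{dk}\alpha_k}{\rho_{dk}},\qquad \nu_d=\sum_k\frac{\pi_{dk}\beta_k}{\rho_{dk}}.$$

Note that $\nu_d/\sigma_d\in I_d$. Take two rankers that differ by swapping $d,d'\in D_q$ at ranks of different weight. They tie when $\gamma_d=\gamma_{d'}=x$, so unbiasedness gives $\sigma_dx+\nu_d=\sigma_{d'}x+\nu_{d'}$ for all $x\in[0,1]$. Hence $\nu_d/\sigma_d$ is the same throughout $D_q$.

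Conversely, choose a point in each query's intersection. For each item $d$ of that query, write the point as $\sum_{k:d\in S_k}\mu_{dk}\tau_k$ with positive weights summing to one. Setting $\rho_{dk}=\pi_{dk}\alpha_k/\mu_{dk}$ gives $\sigma_d=1$ and $\nu\in\mathcal C$. The expected estimate is then $\Delta(f)$ plus a constant. ∎

For deterministic logging, the condition says that all $\tau_k$ are equal, which is the obstruction found in [18]. Under adjacent swapping with $\tau_1>\dots>\tau_K$, the first and last items have the disjoint intervals $(\tau_2,\tau_1)$ and $(\tau_K,\tau_{K-1})$. So IPS also fails for this policy, even with known parameters.

### 4.2 No parameter-free estimator works around a flexible instance

The following change of instance leaves the distribution of the log unchanged.

**Lemma 2.** *Let $\omega$ be an interior point of $\Omega$, and suppose that $z_d=s_k\gamma_d+r_k$ for all $k$ and $d\in S_k$. For small $|t|$ there are instances $\omega_t$, tending to $\omega$ as $t\to0$, with relevances $\gamma+tz$ and with the same $p_{dk}$ as $\omega$ for all $d\in S_k$.*

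*Proof.* Take $\alpha_k(t)=\alpha_k/(1+ts_k)$ and $\beta_k(t)=\beta_k-tr_k\alpha_k(t)$. ∎

The choice $z=\gamma$ multiplies $\Delta$ by $1+t$. No parameter-free estimator can therefore have expectation equal to $\Delta(f)$ at all instances: an unknown scale factor is unavoidable. Around a flexible instance, the order of rankers is lost as well.

**Theorem 3.** *Every neighborhood in $\Omega$ of a flexible instance contains two instances that give the same distribution of logs, but order some pair of rankers strictly in opposite ways. Hence, for every $N$, no parameter-free estimator is unbiased throughout that neighborhood.*

*Proof.* Move $(\alpha,\beta)$ slightly so that their constraints are strict. It suffices to find, arbitrarily close to the given relevances, a vector $\gamma\in(0,1)^V$ together with a vector $z$ such that

$$z\text{ is an affine function of }\gamma\text{ on each }S_k,\qquad z\notin\mathbb R\gamma+\mathcal C.\tag{2}$$

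To see this, let $\ell$ be the component of $z$ orthogonal to $\mathbb R\gamma+\mathcal C$. By (1), there are rankers with $w(f)-w(f')=c\ell$ and $c>0$. At the instance $\omega_t$ of Lemma 2 we have $\Delta(f)-\Delta(f')=ct\|\ell\|^2$. So $\omega_t$ and $\omega_{-t}$ are as required.

To obtain (2), start from an admissible $z$ for which the points $X_d=(\gamma_d,z_d)$ are not collinear. Replace $\gamma$ by $(1-\eta)\gamma+\frac\eta2\mathbf 1+\eta'z$, where $\eta>0$ is small and $|\eta'|$ is much smaller. This is an invertible affine map of the plane, and it puts $\gamma$ in $(0,1)^V$. For all but finitely many $\eta'$, distinct points now have distinct first coordinates. Thus the points of each $S_k$ lie on a non-vertical line $L_k$.

If $z\notin\mathbb R\gamma+\mathcal C$, we are done. Otherwise, subtract a multiple of $\gamma$ from $z$ so that $z$ has a constant value $z_q$ on each query. The $z_q$ are not all equal, since the points are not collinear. There are two cases.

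*Case 1: $\gamma$ is non-constant on every query.* For small $\varepsilon>0$, put $(\gamma'_d,z'_d)=(\gamma_d,z_d)/(1+\varepsilon\gamma_d)$. We have $1/(1+\varepsilon\gamma_d)=1-\varepsilon\gamma'_d$. A relation $z_d=s_k\gamma_d+r_k$ therefore becomes $z'_d=s_k\gamma'_d+r_k(1-\varepsilon\gamma'_d)$, which is again affine. On $D_q$ we get $z'_d=z_q-\varepsilon z_q\gamma'_d$. These slopes are not all equal, and $\gamma'$ is non-constant on every query. Hence $(\gamma',z')$ satisfies (2).

*Case 2: $\gamma$ is constant on some query $q_0$.* All items of $q_0$ have the same point $X$, which lies on every $L_k$. Choose $q_1$ with $z_{q_1}\ne z_{q_0}$. If $\gamma$ were constant on $q_1$, all the lines would share a second point, and all the $X_d$ would be collinear. So $q_1$ has items $d_1,d_2$ of different relevance. Let $d_3$ be a third item of $q_1$.

Every $L_k$ with $d_3\in S_k$ is the line through $X$ and $X_{d_3}$, which is not horizontal. Move $X_{d_3}$ slightly along this line. The first condition in (2) is preserved. The points of $d_1,d_2,d_3$ are no longer collinear, which gives the second condition. ∎

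Under deterministic logging, the sets $S_k$ are disjoint and $K\ge3$. Their indicator vectors are admissible and linearly independent, so every non-constant $\gamma$ is flexible. A guarantee for such logs therefore needs further assumptions, such as known parameters or a feature model of relevance.

## 5 Determinant Corrections for Trust Bias

We now construct one estimator that is unbiased at every rigid instance, and show that its sample size is optimal.

### 5.1 The determinant estimator

Items shown at two ranks give linear equations for the affine maps between the click scales of those ranks. Solving these equations involves division by a determinant, and division by an estimated quantity causes bias. However, the determinant is non-negative and common to all rankers, so the division can be omitted. What remains is a polynomial, which can be estimated without bias.

Call $J\subseteq\{1,\dots,K\}$ a *cover* if $\bigcup_{k\in J}S_k=V$. Fix a cover, and put $m=|J|$ and $h=\min J$. Consider vectors

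$$\xi=\big((u_k,v_k)_{k\in J\setminus\{h\}},\;u_h\big)\in\mathbb R^{2m-1},$$

with the convention $v_h=0$. For $k\in J$ and $d\in S_k$, define the row vector $\phi_{dk}$ by $\phi_{dk}\,\xi=u_kp_{dk}+v_k$. We form three arrays:

- $A_J$ has a row $\phi_{dk}-\phi_{dl}$ for each $k<l$ in $J$ and each $d\in S_k\cap S_l$.
- $B_J$ is $A_J$ without its last column.
- $g_J(f)=\sum_d w_d(f)\,\phi_{d,k(d)}$, where $k(d)$ is the least $k\in J$ with $d\in S_k$.

They give a square matrix of order $2m-1$:

$$M_J(f)=\begin{pmatrix}B_J^{\top}A_J\\ g_J(f)\end{pmatrix}.$$

For $m=1$ this is the single entry $g_J(f)$, and we set $\det(B_J^\top B_J)=1$.

Split the log into $2K-1$ fixed non-empty blocks. A block of $N'$ interactions gives the unbiased estimates

$$\hat p_{dk}=\frac{\text{number of clicks on }d\text{ at rank }k\text{ in the block}}{N'\,P(q(d))\,\pi_{dk}},\qquad d\in S_k.\tag{3}$$

In the three arrays, the columns belonging to a $v_k$ are known, and those belonging to a $u_k$ are linear in $p$. There are $m-1$ columns of the second kind in $B_J$, and $m$ in the stacked matrix $\binom{A_J}{g_J(f)}$. Estimate each of these $2m-1$ columns by (3), **using a different block for each**, and let $\hat M_J(f)$ be the resulting matrix. Different covers may reuse the same blocks. The *determinant estimator* is

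$$\hat\Delta_{\det}(f)=\sum_{J\text{ a cover}}\det\hat M_J(f).$$

**Theorem 4.** *For every logging policy and every $N\ge2K-1$, the determinant estimator is parameter-free and satisfies*

$$\mathbb E_\omega[\hat\Delta_{\det}(f)]=\kappa(\omega)\,\Delta(f)+\kappa_0(\omega),\qquad\kappa(\omega)\ge0,$$

*for all instances $\omega$ and rankers $f$. If $\gamma$ is rigid and non-constant, then $\kappa(\omega)>0$. In particular, the estimator is unbiased at every rigid instance.*

*Proof.* We compute the expectation, evaluate the determinants, and then prove positivity.

*Step 1: expectation.* Regard $B_J$ and $\binom{A_J}{g_J(f)}$ as separate arguments of $\det M_J(f)$. A column of the first enters only one row of $M_J(f)$, and a column of the second enters only one column. Both enter linearly. So the determinant is linear in each of these columns when the others are fixed. The estimated columns are independent and unbiased, and therefore

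$$\mathbb E[\det\hat M_J(f)]=\det M_J(f).$$

*Step 2: evaluation.* Define $\xi^*$ by $u_k=\alpha_h/\alpha_k$ and $v_k=\beta_h-u_k\beta_k$. Then $u_h=1$, $v_h=0$, and

$$\phi_{dk}\,\xi^*=\alpha_h\gamma_d+\beta_h\qquad(k\in J,\ d\in S_k).$$

Thus $A_J\xi^*=0$ and $g_J(f)\xi^*=\alpha_h\Delta(f)+\beta_h\Lambda$. Since the last coordinate of $\xi^*$ is one, replacing the last column of $M_J(f)$ by $M_J(f)\xi^*$ preserves the determinant. Expanding along that column gives

$$\det M_J(f)=\det(B_J^\top B_J)\,\big(\alpha_h\Delta(f)+\beta_h\Lambda\big).$$

Summing over covers proves the identity, with

$$\kappa(\omega)=\sum_J\alpha_{\min J}\det(B_J^\top B_J)\ge0.$$

*Step 3: positivity.* Let $\gamma$ be rigid and non-constant, and let $J$ be the set of ranks $k$ for which $\gamma$ is non-constant on $S_k$. For any other rank, the points $(\gamma_d,z_d)$, $d\in S_k$, lie on a vertical line. So only the ranks in $J$ constrain admissibility.

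First we show that $J$ is a cover. Suppose that $d$ lies in no $S_k$ with $k\in J$. The indicator vector of $d$ is then admissible, and so lies in $\operatorname{span}(\mathbf 1,\gamma)$. Hence $\gamma$ is constant on $V\setminus\{d\}$, which forces $J=\emptyset$. Now every vector is admissible, contradicting rigidity because $|V|\ge3$.

Next we show that $B_J$ has independent columns. Take a vector in its kernel and extend it by $u_h=0$ to a vector $\xi$ with $A_J\xi=0$. Then $z_d=u_kp_{dk}+v_k$ does not depend on the choice of $k\in J$ with $d\in S_k$. This $z$ is admissible, so it is an affine function of $\gamma$ on all of $V$. It vanishes on $S_h$, where $\gamma$ is non-constant, so $z=0$. For each $k\in J$, the values $p_{dk}$ are non-constant on $S_k$, and hence $u_k=v_k=0$.

It follows that $\det(B_J^\top B_J)>0$ and $\kappa(\omega)>0$, which gives unbiasedness. Finally, if $\gamma$ is constant, then neither $\Delta(f)$ nor the expected estimate depends on $f$, so the estimator is unbiased there too. ∎

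Theorems 3 and 4 together settle the question for every relatively open set $U\subseteq\Omega$. Some parameter-free estimator is unbiased throughout $U$ if and only if $U$ contains no flexible instance, and then $\hat\Delta_{\det}$ is one. At a flexible instance $\kappa=0$, since otherwise $\kappa$ would be positive on a neighborhood. There the estimator gives a tie in expectation.

### 5.2 The number of interactions is optimal

The number $2K-1$ does not depend on the number of queries or items. We show that it cannot be lowered.

**Theorem 5.** *For every $K\ge2$ there is a single-query problem with a logging policy for which every parameter-free estimator that is unbiased at all rigid instances needs $N\ge2K-1$.*

*Proof.* The items are $d_0,\dots,d_{K+1}$ and $o_1,\dots,o_K$. The policy chooses a uniform rank $k$ and shows there a uniform element of $\{d_{k-1},d_k,d_{k+1}\}$. Every other rank $l$ shows $o_l$.

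Let $\eta=1/(2K+2)$. For $\delta_0,\dots,\delta_K\in(-\eta,\eta)$ and $\alpha_k\in(0,\frac12)$, consider the instance

$$\gamma_{d_0}=\tfrac12,\qquad \gamma_{d_{j+1}}=\gamma_{d_j}+\delta_j,\qquad\gamma_{o_k}=\gamma_{d_k},\qquad\beta_k=\tfrac12-\alpha_k\gamma_{d_k}.$$

Put $a_k=\alpha_k\delta_{k-1}$ and $b_k=\alpha_k\delta_k$. At rank $k$, the items $o_k$ and $d_k$ have click probability $\frac12$, while $d_{k-1}$ has $\frac12-a_k$ and $d_{k+1}$ has $\frac12+b_k$. Each list contains only one of the items $d_j$. So the probability of each outcome of an interaction is affine in $(a,b)$.

By (1), there are rankers for which $\Delta(f)-\Delta(f')$ is a fixed positive multiple of $\delta_K-\delta_0$. On this family of instances, $\mathbb E[\hat\Delta(f)-\hat\Delta(f')]$ is a polynomial $G(a,b)$ of degree at most $N$. If $\delta_1\cdots\delta_{K-1}\ne0$, the overlap test shows that the instance is rigid, and therefore

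$$\operatorname{sign}G(a,b)=\operatorname{sign}(\delta_K-\delta_0).\tag{4}$$

In particular, $G\ne0$. Compare it with

$$F(a,b)=\prod_k b_k-\prod_k a_k=\Big(\prod_k\alpha_k\Big)\,\delta_1\cdots\delta_{K-1}\,(\delta_K-\delta_0).\tag{5}$$

Every $(a,b)$ near $(\eta/8,\dots,\eta/8)$ arises in the family: set $\delta_0=\eta/2$, and recursively $\alpha_k=a_k/\delta_{k-1}$ and $\delta_k=b_k/\alpha_k$. By (4) and (5), $G$ vanishes on an open piece of the graph $b_K=\prod_k a_k/\prod_{k<K}b_k$. Substituting this rational function for $b_K$ in $G$ therefore gives zero identically. As a polynomial in $b_K$, $F$ is linear with coprime coefficients. Gauss's lemma now gives $G=FR$ for a polynomial $R$ of degree at most $N-K$.

Fix all $\alpha_k=\frac14$, so that $R$ becomes a polynomial in $\delta$ of degree at most $N-K$. By (4) and (5), it has the sign of $\delta_1\cdots\delta_{K-1}$ at every point of the cube where $F\ne0$. It is thus non-zero and changes sign across each hyperplane $\delta_j=0$, $1\le j\le K-1$. So it is divisible by $\delta_1\cdots\delta_{K-1}$, and $N-K\ge K-1$. ∎

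An average of terms that each use one interaction has the same expectation as an estimator with $N=1$. For this policy, no parameter-free estimator of that form is unbiased at all rigid instances, however large the log. The usual CLTR estimators have that form [10].

### 5.3 Relation with the affine estimator and other properties

**Item scores.** The estimator is linear in $w(f)$. Like the affine estimator, it therefore produces one score per item, which can be passed to a supervised ranking loss. The affine estimator needs the bias parameters but no randomization. Ours needs randomization but no bias parameters, and Theorem 3 shows that its rigidity requirement is necessary.

**Computation and variance.** The sum has at most $2^K-1$ determinants, each of order at most $2K-1$. If $\gamma$ is non-constant on every $S_k$, Step 3 shows that the single term $J=\{1,\dots,K\}$ suffices. The estimator is a fixed polynomial in bounded block averages, and so is Lipschitz in them. With blocks of nearly equal size its variance is $O(1/N)$, although the constant can be large.

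**Unknown query distribution.** Theorem 4 holds without knowledge of $P$ when $N\ge4K-3$. Multiply each row of $A_J$ and $B_J$ by the probability of its item's query. This preserves the relation $A_J\xi^*=0$ and the kernel of $B_J$. Every entry of $A_J$, $B_J$ and $g_J(f)$ is now a known linear combination of the numbers $P(q)$ and $P(q(d))p_{dk}$. Each block estimates these without bias and without using $P$. Give each of the $(2m-2)+(2m-1)\le4K-3$ columns its own block, and the proof is unchanged.

## 6 Logging Policies that Always Work

Rigidity depends on the unknown relevances. We now identify the logging policies for which it holds whatever the relevances are, including when many of them are tied.

### 6.1 Unbiasedness at every instance

**Definition 6.1.** A logging policy is *tight* if, for every coloring of $V$ that uses exactly three colors, some $S_k$ contains all three colors.

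The term comes from the theory of tight hypergraphs [2]. The coloring used in the next proof is the simplest of the colorings of the plane in which no line has three colors; see [6].

**Theorem 6.** *The following are equivalent:*

1. *For some $N$, a parameter-free estimator is unbiased at every instance.*
2. *For every $N\ge2K-1$, the determinant estimator is unbiased at every instance.*
3. *Every $\gamma$ is rigid.*
4. *The logging policy is tight.*

*If $\lambda_1>\lambda_2>\lambda_3$, as for Discounted Cumulative Gain, the equivalence also holds when unbiasedness is required only for deterministic rankers.*

*Proof.* Theorems 3 and 4 show that the first three statements are equivalent.

Suppose that a coloring violates tightness. Send its three colors to three non-collinear points $(\gamma,z)$ of the unit square. Each $S_k$ occupies at most two of these points, so the resulting $\gamma$ is flexible.

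Conversely, suppose that $z$ is admissible for $\gamma$ and the points $(\gamma_d,z_d)$ are not collinear. Choose two distinct points $X,Y$ among them, and let $L$ be the line through both. Give color 1 to the items at $X$, color 2 to the other items on $L$, and color 3 to the rest. All colors are used. A line containing colors 1 and 2 is $L$, so no $S_k$ contains all three.

It remains to treat deterministic rankers under a policy that is not tight. Take a coloring that violates tightness, and call a query *mixed* if it has more than one color. We may assume that the mixed queries together use all three colors. Otherwise some color, say 1, occurs in no mixed query. It then fills a whole query and occurs in every $S_k$. No query is entirely of color 2, because any rank showing color 3 would then show all three colors. Likewise, no query is entirely of color 3. So some query has exactly the colors 2 and 3. Recolor with 1 an item whose color is repeated in that query. No $S_k$ gains a color, and that query now has all three.

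Give colors 1, 2, 3 the relevances $\frac14$, $\frac14+\frac x2$, $\frac34$, where $0<x<1$. After a suitable naming of the colors, one of two cases holds.

- Some query $q$ has all three colors. Take one of its items of each color. Let $f$ start with them in the order $(2,3,1)$ and $f'$ in the order $(3,1,2)$. Then
$$\Delta(f)-\Delta(f')=\tfrac12P(q)\big((\lambda_1-\lambda_3)x-(\lambda_1-\lambda_2)\big).$$
- Queries $q,q'$ have color sets $\{1,2\}$ and $\{2,3\}$. Let $f$ start with colors $(2,1)$ on $q$ and $(2,3)$ on $q'$, and let $f'$ swap both pairs. Then
$$\Delta(f)-\Delta(f')=\tfrac12(\lambda_1-\lambda_2)\big(P(q)x-P(q')(1-x)\big).$$

In both cases the rankers agree elsewhere, and the difference changes sign at some $x^*\in(0,1)$. The indicator $z$ of color 2 is an affine function of $\gamma$ on each $S_k$, since $S_k$ has at most two colors. Apply Lemma 2 at $x^*$, with any interior $(\alpha,\beta)$. It gives two instances with the same distribution of logs that order $f$ and $f'$ in opposite ways. ∎

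### 6.2 Selecting a ranker

Tightness also decides whether a good ranker can be selected at all, by biased or unbiased means. Given a finite set $\mathcal F$ of rankers, a selection rule returns $\hat f\in\mathcal F$ from the log. Its *regret* is $\max_{f\in\mathcal F}\Delta(f)-\mathbb E[\Delta(\hat f)]$.

Fix $\alpha_{\min}\in(0,1)$, and let $\Omega'$ be the set of instances with all $\alpha_k\ge\alpha_{\min}$. Put

$$\bar\lambda=\max_q\sum_{j\le|D_q|}|\lambda_j|,\qquad W=\sum_k\sum_{d\in S_k}\frac1{P(q(d))\,\pi_{dk}}.$$

**Theorem 7.** *If the policy is tight, there is a parameter-free rule whose regret, for every $\mathcal F$ and every instance in $\Omega'$, is at most*

$$\frac{8\bar\lambda\,(2K)^{K-1}}{\alpha_{\min}}\sqrt{\frac WN}.$$

*If it is not tight, there are two rankers and a constant $c>0$ such that, for every $N$, every parameter-free rule for choosing between them has regret at least $c$ at some instance in $\Omega'$.*

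*Proof.* Suppose the policy is not tight. By Theorem 6 there is a flexible instance with all $\alpha_k>\alpha_{\min}$. Theorem 3 gives two instances in $\Omega'$ with the same distribution of logs and opposite strict preferences. At one of them the rule errs with probability at least $\frac12$, which proves the second claim.

Now suppose the policy is tight. Compute (3) from the whole log, and let $\varepsilon=\max_{k,\,d\in S_k}|\hat p_{dk}-p_{dk}|$. Summing variances gives $\mathbb E[\varepsilon]\le\sqrt{W/N}$. Choose an instance $(\hat\alpha,\hat\beta,\hat\gamma)$ in the compact set $\Omega'$ whose click probabilities are closest to $\hat p$ in maximum norm. Let $\hat f$ be the best ranker in $\mathcal F$ for $\hat\gamma$.

The fitted and true click probabilities differ by at most $2\varepsilon$. Hence the increasing affine maps $T_k(y)=(\hat\alpha_ky+\hat\beta_k-\beta_k)/\alpha_k$ satisfy

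$$|\gamma_d-T_k(\hat\gamma_d)|\le\varepsilon':=2\varepsilon/\alpha_{\min}\qquad(d\in S_k).$$

We claim that a single non-decreasing affine map $T$ satisfies

$$|\gamma_d-T(\hat\gamma_d)|\le2(2K)^{K-1}\varepsilon'\qquad(d\in V).\tag{6}$$

Any two items share a rank: give them colors 1 and 2, and all other items color 3. So if $\hat\gamma$ is constant, all relevances are within $2\varepsilon'$ of each other, and a constant $T$ works.

Otherwise let $I=[\min\hat\gamma,\max\hat\gamma]$. Choose a rank $h$ that shows items attaining both endpoints, and put $T=T_h$. We grow a set $U$ on which the error in (6) is at most $E$, starting from $U=S_h$ and $E=\varepsilon'$.

Suppose $U\ne V$. For a threshold $y$ in the interior of $I$, color the items of $U$ with 1 or 2 according to whether $\hat\gamma_d\le y$, and color $V\setminus U$ with 3. Tightness shows that the intervals spanned by $\hat\gamma(S_k\cap U)$, over the ranks with $S_k\not\subseteq U$, cover the interior of $I$. One of them has length at least $|I|/K$.

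At the endpoints of that interval, $|T_k-T|\le E+\varepsilon'$. Linear extrapolation gives $|T_k-T|\le(2K-1)(E+\varepsilon')$ on all of $I$. We may therefore add $S_k$ to $U$, with the new bound $E'=(2K-1)(E+\varepsilon')+\varepsilon'$. Since $E\ge\varepsilon'$, we have $E'+\varepsilon'\le2K(E+\varepsilon')$. At most $K-1$ steps are needed, which proves (6).

For $f\in\mathcal F$, the vector $w(f)-w(\hat f)$ sums to zero, has $\ell_1$ norm at most $2\bar\lambda$, and has a non-positive inner product with $\hat\gamma$. Its inner product with $T(\hat\gamma)$ is thus non-positive too. By (6), $\Delta(f)-\Delta(\hat f)\le4\bar\lambda(2K)^{K-1}\varepsilon'$. Taking expectations completes the proof. ∎

### 6.3 Which policies are tight

A policy is tight if one rank can show every item. If the possible ranks of each item form an interval, this is also necessary, because pairwise intersecting intervals have a common point. In particular, adjacent swapping is not tight for $K\ge4$, although the overlap test shows that almost every instance is rigid for it.

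Other tight policies show far fewer items at each rank. Take one query with $K$ items. Reserve one item as an anchor, and label the others by $\mathbb Z_{K-1}$. With $s=\lceil\sqrt{K-1}\rceil$, the set

$$Z=\{0,-1,\dots,1-s\}\cup\{0,s,\dots,(s-1)s\}$$

satisfies $Z-Z=\mathbb Z_{K-1}$. Rotate the labeled items by a uniform element of $Z$, and insert the anchor at a uniform rank. Any two labeled items lie in some $S_k$ together with the anchor, so the policy is tight. Each rank shows at most $4s+1=O(\sqrt K)$ items. This order is optimal, since the $K$ sets $S_k$ must cover all $\binom K2$ pairs.

In general, tightness is hard to check. Zhuk [21] proved that it is NP-complete to decide whether a 3-uniform hypergraph has a coloring with exactly three colors in which no edge has all three.

**Proposition 8.** *For a logging policy given by the lists it can display, deciding whether some parameter-free estimator is unbiased at every instance is coNP-complete.*

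*Proof.* By Theorem 6 this is the problem of deciding tightness, and a coloring certifies failure. For hardness, take a 3-uniform hypergraph with edges $E_1,\dots,E_K$. We may assume that it has at least three vertices and none isolated, as the other cases are trivial.

Create one query with $K$ copies of each vertex, and let $S_k$ consist of all copies of the vertices in $E_k$. Since $|S_k|=3K$, any placement of an item of $S_k$ at rank $k$ extends greedily to a list that respects all these sets. One such list for each placement gives a policy of polynomial size with exactly these $S_k$.

A three-coloring of the vertices with no three-colored edge lifts to a violation of tightness. Conversely, suppose that no such vertex coloring exists, and color the copies using exactly three colors. Let $Y_c$ be the set of vertices with a copy of color $c$.

If $Y_1,Y_2,Y_3$ have distinct representatives, we can give each vertex the color of one of its copies while using all three colors. Some edge, and hence some $S_k$, then has all three. Otherwise Hall's theorem gives, after renaming, $Y_1=Y_2=\{v\}$. Then $S_k$ has all three colors for any edge $E_k$ containing $v$. So the policy is tight. ∎

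## 7 Conclusion

Position bias and trust bias can be corrected without knowing their parameters. The determinant estimator orders rankers correctly in expectation at every rigid instance, from the optimal worst-case number of $2K-1$ interactions. Around every other instance, no parameter-free estimator can do so. The logging policies that work for all relevances are exactly the tight ones, and these are also the policies under which worst-case selection regret vanishes for every finite set of rankers.

Our results are theoretical, and they assume the affine click model and a known logging policy. The number $2K-1$ concerns expectations; reliable decisions need more data, and we have not optimized the variance or the constant in Theorem 7. Reducing that variance, and comparing the estimator experimentally with affine corrections based on fitted parameters, are natural next steps.
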